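# Poisoning Attacks on SVMs: Efficient Defense Begins Where DBSCAN Percolates

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisoning attacks threaten any classifier trained on openly collected data. Ding, Yang and Huang studied two ways to protect support vector machines (SVM). Trimming outliers during optimization is NP-hard, while sanitizing with DBSCAN works once the sample is large enough for its intrinsic dimension. We determine how much data *any* efficient defense needs, and find a sharp computational phase transition.

Suppose each class is a bi-Lipschitz image of a $\rho$-dimensional cube, every poisoning point is more than $\delta$ from the class whose label it carries, and a $\delta$-neighborhood holds $D$ clean points on average. Let $D_c$ be the critical mean degree of continuum percolation in $\mathbb R^\rho$. For $D>D_c$, DBSCAN followed by SVM has vanishing test error whenever the poisoned fraction is below the percolation probability. No defense, efficient or not, achieves this at any larger fraction. For $D<D_c$, assuming subexponential hardness of learning parity with noise, an arbitrarily small poisoned fraction stops every polynomial-time defense from beating the error $e^{-D}/2$ of plain memorization. In the same regime, an exponential-time defense has error at most the poisoned fraction.

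## 1 Introduction

Learning systems increasingly rely on training data that nobody has inspected. This exposes them to **poisoning attacks**, in which an adversary adds a few crafted points to the training set. SVM is known to be vulnerable to such attacks [Biggio et al., 2012].

There are two standard responses: **(1) robust optimization**, which makes the training objective ignore outliers, and **(2) data sanitization**, which filters the data before training. Steinhardt et al. [2017] analyzed sphere and slab filters, and Koh et al. [2018] broke several common filters. Laishram and Phoha [2016] proposed filtering with DBSCAN [Ester et al., 1996].

Ding, Yang and Huang [2021] studied both responses. They proved that maximizing the margin after deleting $z$ points is NP-hard. They also proved that DBSCAN removes all poisoning points at distance more than $\delta$ from a connected domain of doubling dimension $\rho$, given roughly $\delta^{-2\rho}$ samples. They singled out the required data size as the basic theoretical question. Their results leave open whether the exponential dependence on $\rho$ is a weakness of DBSCAN or a price that every efficient defense must pay. Without poisoning, the sample complexity of SVM is controlled by the margin alone.

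Earlier lower bounds do not settle this. Learning halfspaces with adversarial noise is hard both for linear hypotheses [Ben-David and Simon, 2000; Diakonikolas et al., 2019] and for arbitrary ones [Daniely, 2016; Tiegel, 2023]. Those results do not concern connected low-dimensional classes or well-separated poison. Kiani et al. [2024] showed that neural networks can be hard to learn on manifolds of superpolynomial volume, and easy when the sample covers the manifold. Trade-offs between data size and running time appear in [Decatur et al., 1999; Daniely et al., 2013]. To our knowledge, no earlier work locates the data size at which efficient defense becomes possible.

### 1.1 Our Contributions

We locate this size, including its leading constant, for a concrete version of the model of Ding et al. (Definition 1). The right measure of size is $D$, the expected number of clean points in a DBSCAN neighborhood. The threshold is the percolation constant $D_c$. Numerically $D_c\approx4.512$ for $\rho=2$ [Mertens and Moore, 2012], and $D_c\to1$ as $\rho\to\infty$ [Penrose, 1996].

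**(i).** Below $D_c$, **no efficient defense generalizes beyond the $\delta$-neighborhoods of its training points** (Section 3). This holds for every constant poisoned fraction $\eta>0$ and for classifiers of any form. We assume the hardness of learning parity with noise (LPN).

The difficulty is that a reduction does not know which of its examples are noisy. It must nevertheless produce an exact i.i.d. sample of a connected, correctly separated domain, with all remaining points far from that domain. We achieve this by a coupling that rests on the exponential decay of subcritical cluster sizes.

**(ii).** Above $D_c$, **DBSCAN followed by SVM has vanishing error** whenever $\eta$ is less than the percolation probability $\theta(D)$ (Section 4). We also prove, unconditionally, that no defense has vanishing error when $\eta>\theta(D)$.

The best worst-case test error is therefore as follows.

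| | $D<D_c$ | $D>D_c$ |
|---|---|---|
| no poisoning, polynomial time | $0$ | $0$ |
| $\eta\to0$, unlimited time | $0$ | $0$ |
| $\eta\to0$, polynomial time | $e^{-D}/2$ | $0$ |

## 2 Preliminaries

Fix an integer $\rho\ge2$ and let $I=[0,1]^\rho$. Labels are $y\in\{+,-\}$, identified with $\pm1$. A *Poisson sample* consists of a $\mathrm{Poisson}(n)$ number of independent uniform points of $I$. Asymptotics are for $n\to\infty$.

**Definition 1 (Poisoned Instance).** Fix constants $D>0$, $L\ge1$, $\eta\ge0$ and $b\in(1,1+\rho/2)$. Define $r$ by $n\cdot\mathrm{vol}(\mathbb B(0,r))=D$, where the ball is in $\mathbb R^\rho$, and let $\gamma=r^b$. An instance consists of a number $\delta\le Lr$ and maps $F^+,F^-$ from $I$ to the unit ball of some $\mathbb R^d$, with images $\Omega^+,\Omega^-$, such that:

- **(A1)** $\|t-t'\|/L\le\|F^y(t)-F^y(t')\|\le L\|t-t'\|$ for all $t,t'\in I$.
- **(A2)** $\|F^y(t)-F^y(t')\|\le\delta$ whenever $\|t-t'\|\le r$, and $\mathrm{dist}(\Omega^+,\Omega^-)>\delta$.
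- **(A3)** Some hyperplane separates $\Omega^+$ from $\Omega^-$ and is at distance at least $\gamma$ from both.

The clean data are $P^y=F^y(X^y)$, for independent Poisson samples $X^+,X^-$. The attacker sees everything. It adds to class $y$ a set $Q^y$ of at most $z=\lfloor\eta n\rfloor$ points, each at distance more than $\delta$ from $\Omega^y$.

A **defense** receives $n$, $\delta$, the constants, and the sets $P^y\cup Q^y$ in random order. It outputs a possibly randomized classifier $h$. The error is $\mathrm{err}(h)=\Pr[h(F^y(t))\ne y]$, for uniform $y$ and $t$. The **risk** of the defense is
$$\limsup_{n\to\infty}\ \sup_{\text{instances, attackers}}\mathbb E\,\mathrm{err}(h).$$
A defense is **efficient** if training and evaluation take time polynomial in $n$ and the input size. We ignore rounding: the maps in our reduction are piecewise polynomial and can be evaluated to polynomially many bits.

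**Remark 1.** By (A1), each class is connected, compact and nearly uniform, with doubling dimension $O(\rho\log 2L)$. The attacker is restricted as in Ding et al., and flipping the label of a point is a legal attack. By (A2), a point away from the boundary has at least $D$ clean $\delta$-neighbors in expectation. Also $r/L\le\delta\le Lr$, so $n=\Theta(\delta^{-\rho})$.

**Percolation.** The *$s$-clusters* of a point set are the components of the graph that joins points at distance at most $s$. Take a Poisson process on $\mathbb R^\rho$ with $D$ expected points per unit ball, and add the origin. Let $\theta_k(D)$ be the probability that the origin's $1$-cluster has at least $k$ points. This event depends on a bounded region, so $\theta_k$ is continuous. Put
$$\theta(D)=\lim_{k\to\infty}\theta_k(D),\qquad D_c=\inf\{D:\theta(D)>0\}.$$
Then $0<D_c<\infty$, and the following facts hold [Penrose, 2003, Chapters 9–10].

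- **(P1)** If $D<D_c$, there are $C_0,c>0$ with $\theta_k(D)\le C_0e^{-ck}$ for all $k$.
- **(P2)** If $D>D_c$, the size of the largest $r$-cluster of a Poisson sample, divided by $n$, tends to $\theta(D)$ in probability.

**The LPN assumption.** Let $S\subseteq[m]$ be a uniformly random secret. An LPN sample is $(u,y)$, where $u$ is uniform in $\{\pm1\}^m$ and $y$ is $\prod_{i\in S}u_i$, flipped with a fixed probability called the noise rate [Blum et al., 1993]. We assume that, at every constant noise rate, no algorithm running in time $2^{O(\sqrt m\log m)}$ distinguishes such samples from uniform ones with constant advantage. The fastest algorithm we know of takes time $2^{O(m/\log m)}$ [Blum et al., 2003].

We use the assumption only through the following problem.

**Definition 2 (Noisy Halfspace Problem).** Fix $\eta_0>0$. We are given $\gamma_0>0$ and sample access to distributions $\mu^+,\mu^-$ on the unit ball of $\mathbb R^{d_0}$. We must distinguish two cases with constant advantage, in time $\mathrm{poly}(d_0,1/\gamma_0)$.

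- *Planted:* some unit vector $w_0$ satisfies $\Pr_{x\sim\mu^y}[y\langle w_0,x\rangle\ge\gamma_0]\ge1-\eta_0$ for both $y$.
- *Null:* $\mu^+=\mu^-$.

The next lemma follows ideas of Kalai et al. [2008] and Daniely [2016]. We include its proof for completeness.

**Lemma 1.** *Under the LPN assumption, the noisy halfspace problem cannot be solved for any constant $\eta_0\in(0,1)$.*

*Proof.* Take noise rate $\eta_0/4$, and ignore the negligible event $S=\emptyset$. Let $s=\sum_{i\in S}u_i$ and $\ell=\lceil\sqrt{2m\ln(8/\eta_0)}\rceil$. By Hoeffding's inequality, $\Pr[|s|>\ell]\le\eta_0/4$.

Let $p(s)=\prod_j(s-j)$, over the integers $j\in[-\ell,\ell]$ with $j\not\equiv|S|\pmod2$. On the possible values of $s$ in $[-\ell,\ell]$, the polynomial $p$ takes nonzero integer values of alternating sign. The parity alternates too. After negating $p$ if necessary, $p(s)\prod_{i\in S}u_i\ge1$ whenever $|s|\le\ell$.

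As a multilinear polynomial in $u$, $p$ has degree at most $\ell+1$, and its coefficient vector has norm at most $(m+\ell)^{\ell+1}$. Let $\Phi(u)$ list the $d_0\le(m+1)^{\ell+1}$ multilinear monomials of degree at most $\ell+1$, scaled to a unit vector. Let $\mu^y$ be the law of $\Phi(u)$ given the label $y$.

Each label has probability $1/2$. So LPN samples give the planted case with $\gamma_0=d_0^{-1/2}(m+\ell)^{-\ell-1}$, and uniform samples give the null case. Both $d_0$ and $1/\gamma_0$ are $2^{O(\sqrt m\log m)}$. ∎

## 3 The Hardness of Defending Below the Threshold

**Theorem 1.** *Let $D<D_c$ and $\epsilon>0$. There is a constant $L$ such that the following holds for all $\eta>0$ and $b\in(1,1+\rho/2)$. If an efficient defense has risk less than $e^{-D}/2-\epsilon$, then the noisy halfspace problem can be solved for some constant $\eta_0>0$. In particular, no such defense exists under the LPN assumption.*

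We first build a manifold whose local pieces are independent of one another. We then show how to hide an exact sample of it in a slightly larger data set.

### 3.1 A Manifold with Independent Pieces

Fix $\kappa\in(0,1)$ and put
$$R=(1+\kappa)r,\qquad D'=(1+\kappa)^\rho D,\qquad a=(1+\kappa)/2.$$
On $\mathbb R^\rho$, define $\psi(u)=\max\{a^2-\|u\|^2,0\}$ and $g(s)=\int\psi(u)\psi(u+s)\,du$. Let $g_0=g(0)$ and $g_1=\min_{\|s\|\le1}g(s)$. Since $2a>1$, we have $0<g_1\le g_0$.

The points $v$ of the grid $(r/M)\mathbb Z^\rho$ are called **sites**. Put $\psi_v(t)=M^{-\rho/2}\psi((t-v)/r)$. Choose the constant integer $M$ so large that $\sqrt\rho/M\le a/8$ and
$$\Big|\sum_v\psi_v(t)\psi_v(t')-g\big((t-t')/r\big)\Big|\le g_1/10\quad\text{for all }t,t'.\tag{1}$$
This is possible because the sums are Riemann sums of uniformly Lipschitz functions, each supported in a unit ball.

A point $t$ **touches** $v$ if $\psi_v(t)>0$, that is, if $\|t-v\|<R/2$. Each point touches at most a constant number $K$ of sites, and one of them has $\psi_v(t)\ge c_0:=M^{-\rho/2}a^2/2$. Points at distance at least $R$ touch no common site. The whole cube touches $O(n)$ sites.

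A **record** for a site $v$ has three parts: a *tag* $j_v\in[n^3]$, a *shift* $\xi_v\in[-A,A]$, and a *payload* $x_v$ in the unit ball of $\mathbb R^{d_0}$. Given records for the sites that $t$ touches, define
$$F(t)=\Big(\alpha t+\alpha r\sum_v\psi_v(t)\xi_v\mathbf e_1,\quad r\sum_v\psi_v(t)\mathbf e_{j_v},\quad\alpha r\sum_v\psi_v(t)x_v\Big).\tag{2}$$
This point lies in $\mathbb R^\rho\times\mathbb R^{n^3}\times\mathbb R^{d_0}$, and $\mathbf e_j$ denotes a standard basis vector. Set $\delta=r\sqrt{2g_0-g_1}$. The tags keep independently generated pieces apart, the shifts blur the position $t$, and the payloads carry the hard problem.

**Lemma 2.** *For every constant $A\ge0$ there are constants $\alpha>0$ and $L$, with $\delta\le Lr$, such that the following holds for large $n$.*

*(a) If all sites have distinct tags, then $F$ maps $I$ into the unit ball and satisfies (A1) and the first part of (A2).*

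*(b) If two points are computed by (2) from two separate collections of records, and all tags involved are distinct, then their distance is at least $r\sqrt{2g_0-0.2g_1}>\delta$.*

*Proof.* Let $T(t)=\sum_v\psi_v(t)\mathbf e_{j_v}$. By (1), $\|T(t)\|^2$ is within $g_1/10$ of $g_0$. In (b) the two tag vectors are orthogonal, which gives the claim.

For (a), suppose $\|t-t'\|\le r$. Then (1) gives $\|T(t)-T(t')\|^2\le2g_0-1.6g_1$. The first and third blocks of (2) are $O(\alpha(1+A))$-Lipschitz. For small $\alpha$ they add at most $g_1r^2/2$ to the squared distance, so $\|F(t)-F(t')\|\le\delta$. Also $F$ is $O(1)$-Lipschitz, and $\|F(t)\|\le\alpha\sqrt\rho+O(r)\le1$.

It remains to prove the lower bound in (A1). The first block is within $\alpha C_1r$ of $\alpha t$, for a constant $C_1$. This settles the case $\|t-t'\|\ge4C_1r$.

Otherwise, let $\mathbf e$ be the unit vector from $t$ toward $t'$, and take a site $v$ within $ar/8$ of $t-(ar/2)\mathbf e$. Then $\psi((t-v)/r)\ge a^2/2$, and
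$$\|t'-v\|^2-\|t-v\|^2\ge2\langle t'-t,t-v\rangle\ge\tfrac34ar\|t-t'\|.$$
So the tag coordinate $j_v$ changes by
$$r\big(\psi_v(t)-\psi_v(t')\big)\ge M^{-\rho/2}\min\big\{\tfrac12a^2r,\ \tfrac34a\|t-t'\|\big\}=\Omega(\|t-t'\|).\qquad∎$$

### 3.2 Hiding an Exact Sample

The reduction will fill each $R$-cluster with noisy examples. One bad example turns the whole cluster into poison, and deleting such clusters would distort the law of the clean sample. The next lemma repairs this without knowing which clusters are affected.

Viewing clusters as a gas of mutually excluding objects is standard in statistical physics (see Fernández et al. [2001]). The sequential coupling in Step 4 is also a standard device (see Liggett et al. [1997]).

**Lemma 3.** *Suppose $D'<D_c$ and $\tau\in(0,1)$. There are a constant $\eta_0>0$ and a sampler, running in expected time $\mathrm{poly}(n)$, that outputs a list of finite subsets of $I$, with repeats allowed, and has the following property.*

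*Given the list, mark each entry $C$ as **sound** independently, with any probability $q(C)\ge(1-\eta_0)^{K|C|}$. Then, using only the list, the marks, $q$ and new randomness, one can select some of the sound entries so that:*

*(a) the selected entries are exactly the $R$-clusters of a Poisson sample;*

*(b) the other entries contain at most $\tau n$ points in expectation.*

The selection is used only in the analysis, so it need not be efficient.

*Proof.* **Step 1: parameters.** Take $C_0$ and $c\le1$ from (P1) for $D'$. Define the decreasing sequence
$$\sigma_j=\frac\tau4\big(4j\max\{1,D'\}\big)^{-j}.$$
Choose $k$ so large that
$$\sum_{j>k}C_0e^{-cj/2}\le\tau/2\qquad\text{and}\qquad\exp(-e^{cj/4})\le\sigma_j/2\ \text{ for all }j>k.$$
Then choose $\eta_0$ with $Kk\eta_0\le\sigma_k/2$ and $(1-\eta_0)^K\ge e^{-c/4}$. Let $N_j=1$ for $j\le k$, and $N_j=\lceil e^{cj/2}\rceil\le2^j$ for $j>k$.

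**Step 2: the sampler.** Let $\Pi$ be the family of $R$-clusters of a Poisson sample. Independently, for each $j\ge1$, grow a $\mathrm{Poisson}(\frac{\tau n}4 4^{-j})$ number of *decoys* of size $j$. A decoy starts from a uniform point of $I$. Each further point is uniform in the ball of radius $R$ around a uniformly chosen earlier point. Let $\Sigma$ be the family of decoys that stay inside $I$.

Put $\mathcal O=\Pi\cup\Sigma$ and forget which member came from where. The list consists of $N_{|C|}$ copies of each $C\in\mathcal O$.

By the Mecke formula and (P1), the clusters of size $j$ in $\Pi$ contain at most $nC_0e^{-cj}$ points in expectation. So, apart from one copy of each member of $\Pi$, the expected number of points in the list is at most
$$\sum_{j>k}e^{cj/2}\,nC_0e^{-cj}+\sum_{j\ge1}\frac{\tau n}4\,4^{-j}\,2^j\,j\ \le\ \tau n.\tag{3}$$

**Step 3: every member might be a decoy.** Let $\lambda$ be the measure on finite subsets of $I$ that, on $j$-element sets, is the image of $n^j/j!$ times Lebesgue measure on $I^j$. A Poisson sample has law $e^{-n}\lambda$. Let $\nu$ be the restriction of $\lambda$ to nonempty $R$-connected sets. Let $\Lambda$ be the measure on finite families of such sets that, on $i$-member families, is the image of $\nu^{\otimes i}/i!$.

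Call a family *compatible* if any two of its members are at distance more than $R$. Splitting a set into its clusters carries $\lambda$ to the restriction of $\Lambda$ to compatible families. Hence $\Pi$ has $\Lambda$-density $e^{-n}\mathbf 1[\text{compatible}]$.

The family $\Sigma$ is a Poisson process on connected sets, with a finite intensity measure $\sigma(C)\,\nu(dC)$. Every connected $j$-set has an ordering that the growth rule produces with density at least $(n/D')^{j-1}/(j-1)!$. Therefore
$$\sigma(C)\ \ge\ \frac{\tau n}4\,4^{-j}\cdot\frac{(n/D')^{j-1}}{(j-1)!}\cdot n^{-j}\ \ge\ \sigma_j\qquad\text{for }|C|=j.$$
The $\Lambda$-density of $\Sigma$ at a family $\mathcal S$ is a constant times $\prod_{C\in\mathcal S}\sigma(C)$.

The definition of $\Lambda$ gives, for measurable $f\ge0$,
$$\iint f(\mathcal S,\mathcal S')\,\Lambda(d\mathcal S)\Lambda(d\mathcal S')=\int\sum_{\mathcal S\subseteq\mathcal O}f(\mathcal S,\mathcal O\setminus\mathcal S)\,\Lambda(d\mathcal O).$$
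It follows that, for $\mathcal S\subseteq\mathcal O$,
$$\Pr[\Sigma=\mathcal S\mid\mathcal O]\ \propto\ \mathbf 1[\mathcal O\setminus\mathcal S\text{ is compatible}]\prod_{C\in\mathcal S}\sigma(C).\tag{4}$$
Moving a member $C$ into $\mathcal S$ preserves compatibility and multiplies a positive weight by $\sigma(C)$. So, given $\mathcal O$ and the status of any other members, $C$ is a decoy with probability at least
$$\frac{\sigma(C)}{1+\sigma(C)}\ \ge\ \frac{\sigma_{|C|}}2.\tag{5}$$

**Step 4: the selection.** Call $C\in\mathcal O$ *lost* if none of its copies is sound. Given $\mathcal O$, members are lost independently. Let $p(C)$ be the probability of this, and let $j=|C|$.

If $j\le k$, then $p(C)\le Kj\eta_0\le\sigma_j/2$. If $j>k$, then
$$p(C)\le\exp(-q(C)N_j)\le\exp(-e^{cj/4})\le\sigma_j/2.$$

Draw $U_C$ uniformly from $[0,p(C)]$ if $C$ is lost, and from $(p(C),1]$ otherwise. Given $\mathcal O$, the variables $U_C$ are independent and uniform on $[0,1]$.

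Now split $\mathcal O$ afresh into $\Pi'$ and $\Sigma'$, one member at a time. Put $C$ in $\Sigma'$ exactly when $U_C$ is at most the conditional probability under (4), given the earlier decisions, that $C$ is a decoy. Then $(\Pi',\Sigma')$ has the same law as $(\Pi,\Sigma)$. By (5), every lost member goes to $\Sigma'$.

We can therefore select one sound copy of each member of $\Pi'$. This gives (a), and (3) gives (b). ∎

### 3.3 The Reduction

*Proof* **(of Theorem 1).** Choose the constants in the following order.

1. Take $\kappa$ so that $D'<D_c$ and $e^{-D'}\ge e^{-D}-\epsilon/2$. This fixes $M$, $K$ and $c_0$.
2. Take an integer $J$, and then $A$, so that $J^{-1/2}+5J/(2c_0A)\le\epsilon/8$.
3. Take $\alpha$ and $L$ from Lemma 2. These do not depend on $\eta$ or $b$.
4. Take $\tau=\min\{\epsilon\eta/32,1/2\}$. Take $\eta_0$ from Lemma 3, decreased so that $K\eta_0\le\epsilon/4$.

Given a noisy halfspace instance, choose $n=\mathrm{poly}(1/\gamma_0)$ large enough that $r^{b-1}\le\alpha c_0\gamma_0$ and the asymptotic estimates below apply. A *new record for class $y$* has a uniform tag, a uniform shift and a payload from $\mu^y$, all independent.

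**The test.** For each class $y$, run the sampler of Lemma 3. For each entry $C$, draw new records for all sites that $C$ touches. Different entries use independent records, even at the same site. Add the points (2), for $t\in C$, to the training set with label $y$.

Run the defense to obtain $h$. By imposing a time limit, we may assume it returns a classifier on every input.

Finally, draw uniform $y$ and $t$, and compute a *probe* at $t$ from new records for class $y$. Accept if $h$ labels the probe $y$.

In the null case, $y$ is independent of $h$ and the probe, so the test accepts with probability $1/2$. Assume from now on that we are in the planted case.

**First, the training set is a poisoned instance.** Call a record for class $y$ *valid* if its payload satisfies $y\langle w_0,x\rangle\ge\gamma_0$. Mark an entry sound if all its records are valid. Lemma 3, applied to each class, selects entries that form independent Poisson samples $X^+$ and $X^-$.

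The selected entries of a class touch disjoint sets of sites. Keep their records, and give every other site an independent new record conditioned on being valid. By (2), this defines maps $F^+$ and $F^-$ on all of $I$.

Conditionally on the lists, marks and selections, the records defining $F^y$ are i.i.d. valid records. Hence $(F^+,F^-)$ is independent of $(X^+,X^-)$. The selected entries contribute exactly $P^y=F^y(X^y)$. Let $Q^y$ be the rest of class $y$.

For $w=(0,0,w_0)$ we have $y\langle w,F^y(t)\rangle\ge\alpha rc_0\gamma_0\ge r^b$, which is (A3).

With probability $1-o(1)$, fewer than $n^{1.1}$ tags are drawn and all are distinct. Lemma 2 then gives (A1) and (A2), and shows that $Q^y$ is at distance more than $\delta$ from $\Omega^y$. By Markov's inequality, both sets $Q^y$ have at most $\eta n$ points, except with probability $2\tau/\eta\le\epsilon/16$.

Modify the experiment on the exceptional events. If the tags of $F^\pm$ collide, substitute a fixed legal instance with no poison. If only the attack is illegal, add no poison. The result is a mixture of legal instances and attackers, so the guarantee of the defense applies to it. For the original experiment we obtain
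$$\mathbb E\,\mathrm{err}(h)\ \le\ \frac{e^{-D}}2-\epsilon+\frac\epsilon{16}+o(1)\ \le\ \frac{e^{-D'}}2-\frac{11\epsilon}{16}+o(1).\tag{6}$$

**Second, this error forces an advantage on probes.** Given $h$, let $H^y(t)$ be the probability that $h$ mislabels a point computed at $t$ from new valid records for class $y$. Let
$$W^y=\{t\in I:\mathrm{dist}(t,X^y)>R\}.$$
For $t\in W^y$, the records defining $F^y(t)$ are independent of the training set. Thus
$$\mathbb E\,\mathrm{err}(h)\ \ge\ \frac12\sum_y\mathbb E\int_{W^y}H^y(t)\,dt.\tag{7}$$

The shifts prevent $h$ from concentrating its mistakes outside $W^y$. To see this, let $s_i=5ir\,\mathbf e_1$ for $1\le i\le J$. These are grid vectors. Let $I'$ consist of the points of $I$ at distance at least $(5J+2)r$ from the boundary, so that $\mathrm{vol}(I')=1-o(1)$.

Fix $t\in I'$ and a site $v_0$ with $\psi_{v_0}(t)\ge c_0$. Give each site $v+s_i$ the record of $v$, but lower the shift taken from $v_0$ by $5i/\psi_{v_0}(t)$. Then (2) yields the same point at $t+s_i$ as at $t$. The altered shift is within total variation distance $5J/(2c_0A)$ of uniform. Hence
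$$|H^y(t+s_i)-H^y(t)|\le\frac{5J}{2c_0A}.$$

Put $Z(t)=\frac1J\sum_i\mathbf 1[t+s_i\in W^y]$. The balls of radius $R$ around the points $t+s_i$ are disjoint and lie in $I$. So $Z(t)$ is the mean of $J$ independent Bernoulli variables with parameter $e^{-D'}$, and $\mathbb E|Z(t)-e^{-D'}|\le J^{-1/2}$. Averaging over the translations, and using $0\le H^y\le1$, we get
$$\mathbb E\int_{W^y}H^y\ \ge\ \mathbb E\int_{I'}Z\,H^y-\frac{5J}{2c_0A}\ \ge\ e^{-D'}\,\mathbb E\int_IH^y-\frac\epsilon8-o(1).$$

Let $\bar H=\frac12\sum_y\mathbb E\int_IH^y$. Combining the last inequality with (6) and (7) gives $e^{-D'}\bar H\le e^{-D'}/2-\epsilon/2$ for large $n$. In particular, $\bar H\le1/2-\epsilon/2$.

All records of the probe are valid except with probability at most $K\eta_0\le\epsilon/4$. So the test accepts with probability at least $1/2+\epsilon/4$. Stopping the sampler after polynomial time changes this by $o(1)$. The test therefore solves the noisy halfspace problem, and Lemma 1 gives the last claim. ∎

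## 4 The Sanitization Defense Above the Threshold

At constant $D$, the clean sample need not be connected, so DBSCAN may discard much of it. We show that its giant cluster is representative enough for training.

### 4.1 A Sampling Theorem for the Giant Cluster

**Theorem 2.** *Let $D>D_c$ and $\epsilon>0$. Let $G$ be the largest $r$-cluster of a Poisson sample $X$, and let $\mathcal B$ be a deterministic family of $e^{o(n)}$ measurable subsets of $I$. With probability $1-o(1)$,*
$$|G\cap B|\ge\big(\theta(D)\,\mathrm{vol}(B)-\epsilon\big)n\qquad\text{for all }B\in\mathcal B.$$

*Proof.* Write $\theta=\theta(D)$, and choose $k$ with $\theta_k=\theta_k(D)\le\theta+\epsilon/4$. Let $X_k$ be the set of points whose $r$-cluster has at least $k$ points. Membership in $X_k$ is determined within distance $kr$. The Mecke formula therefore gives $\mathbb E|X_k\cap B|=(\theta_k\mathrm{vol}(B)+o(1))n$, uniformly in $B$.

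By a packing argument, an inserted point is adjacent to at most $3^\rho$ clusters. Only clusters with fewer than $k$ points can change status. So one insertion changes $|X_k\cap B|$ by at most $1+3^\rho k$.

Couple $X$ with exactly $n$ i.i.d. points, so that the two sets differ in $O(\sqrt n)$ points in expectation. Apply McDiarmid's inequality to the i.i.d. set and take a union bound. With probability $1-o(1)$,
$$\big|\,|X_k\cap B|-\theta_k\mathrm{vol}(B)\,n\,\big|\le\epsilon n/4\qquad\text{for all }B\in\mathcal B\cup\{I\}.\tag{8}$$

By (P2), with probability $1-o(1)$ we also have $G\subseteq X_k$ and $|G|\ge(\theta-\epsilon/4)n$. Taking $B=I$ in (8) gives $|X_k\setminus G|\le3\epsilon n/4$. Applying (8) to each $B\in\mathcal B$ completes the proof. ∎

Note that (8) holds for every fixed $D$, $k$ and $\epsilon$.

To apply Theorem 2 to hyperplanes, we use a covering bound of Zhang [2002, Theorem 4]. Let $x_1,\dots,x_N$ have norm at most $\Delta$, and let $0<\zeta\le\Delta$. Then the set $\{(\langle w,x_i\rangle)_{i\le N}:\|w\|\le1\}$ is covered by
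$$\exp\big(O((\Delta/\zeta)^2\log(2N\Delta/\zeta))\big)$$
balls of $\ell_\infty$-radius $\zeta$. The exponent in the next lemma is the one known for the entropy of convex hulls [Ball and Pajor, 1990].

**Lemma 4.** *Let $F$ be either map of an instance. There is a family $\mathcal B$ with*
$$\log|\mathcal B|=O\big(\gamma^{-2\rho/(\rho+2)}\log(1/\gamma)\big)=o(n)$$
*and the following property. For every $f(x)=\langle w,x\rangle+c$ with $\|w\|=1$ and $|c|\le1$, some $B\in\mathcal B$ satisfies*
$$\{t:f(F(t))\le0\}\ \subseteq\ B\ \subseteq\ \{t:f(F(t))<\gamma\}.$$

*Proof.* Let $\ell=\gamma^{2/(\rho+2)}$. Let $\pi(t)$ be a nearest point to $t$ in an $\ell$-net of $I$ of size $O(\ell^{-\rho})$. For $t$ in a $\gamma/(16L)$-net of size $O(\gamma^{-\rho})$, write
$$f(F(t))=f(F(\pi(t)))+\langle w,F(t)-F(\pi(t))\rangle.$$

The first terms lie in $[-2,2]$. Locating each in an interval of length $\gamma/8$ takes $O(\ell^{-\rho}\log(1/\gamma))$ bits in total. By Zhang's bound with $\Delta=L\ell$ and $\zeta=\gamma/16$, doing the same for the second terms takes $O((\ell/\gamma)^2\log(1/\gamma))$ bits. Here
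$$\ell^{-\rho}=(\ell/\gamma)^2=\gamma^{-2\rho/(\rho+2)}=O(n^{2b/(\rho+2)}),\qquad 2b<\rho+2.$$

Two functions $f\circ F$ with the same description differ by at most $\gamma/4$ on the fine net, and hence by at most $3\gamma/8$ on $I$. For each description, pick one representative $f_0$ and take $B=\{t:f_0(F(t))\le\gamma/2\}$. ∎

### 4.2 The Optimality of DBSCAN

The **DBSCAN defense** runs DBSCAN on each class, with radius $\delta$ and the smallest density threshold, so that it finds the $\delta$-clusters. It keeps the clusters with more than $z$ points and trains a hard-margin SVM on them. This is the procedure of Ding et al., except that they keep only the largest cluster and use a larger density threshold.

**Theorem 3.** *If $D>D_c$ and $\eta<\theta(D)$, the DBSCAN defense has risk $0$, for every $L$ and $b$.*

*Proof.* No $\delta$-cluster of class $y$ meets both $P^y$ and $Q^y$, and a cluster inside $Q^y$ has at most $z$ points. So all poison is removed.

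Let $G^y$ be the largest $r$-cluster of $X^y$. By (A2), $F^y(G^y)$ lies in one $\delta$-cluster. By (P2), this cluster is kept with probability $1-o(1)$.

By (A3), the SVM returns $f(x)=\langle w,x\rangle+c$ with $\|w\|=1$ and $yf\ge\gamma$ on all kept points. Its hyperplane meets the unit ball, so $|c|\le1$.

Apply Lemma 4 to $yf$ and $F^y$. The resulting set $B$ contains every misclassified $t$ and is disjoint from $G^y$. For every $\epsilon>0$, Theorem 2 gives $\mathrm{vol}(B)\le\epsilon/\theta(D)$ with probability $1-o(1)$, uniformly over instances and attackers. ∎

The bound $\theta(D)$ cannot be raised, even with unlimited computation.

**Theorem 4.** *For every $D>0$ and $\eta>\theta(D)$, there is a constant $L$ for which every defense has positive risk.*

*Proof.* By continuity of $\theta_k$, we can choose $k$, $\kappa$ and $\beta\in(0,1/2)$ with $\theta_k(D')+2\beta<\eta$. Let $\varphi(t)=\min\{1,\max\{0,t_1/\beta-1\}\}$, and let $\omega$ be a uniform sign.

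Define $F^y$ by (2), with $A=0$ and independent uniform tags, but replace the third block by
$$\alpha y\,\big(\varphi(t),\ \omega(1-\varphi(t))\big)\in\mathbb R^2.$$
This block has norm at most $\alpha$ and is $O(\alpha/\beta)$-Lipschitz. So the proof of Lemma 2 applies for small $\alpha$. The direction $(1,\omega)/\sqrt2$ in this block gives margin $\alpha/\sqrt2\ge\gamma$.

For every $R$-cluster of $X^y$ that meets $\{t_1<2\beta\}$, the attacker adds a copy computed with new tags and with $-\omega$ in place of $\omega$. Each copied point has $t_1<2\beta+kR$ or lies in a cluster of at least $k$ points. By (8) for $D'$ and the law of large numbers, fewer than $\eta n$ points are copied with probability $1-o(1)$. All tags are distinct with probability $1-o(1)$. As in Section 3.3, the experiment is thus within $o(1)$ of a mixture of legal instances and attackers.

Given $X^\pm$, the law of the training set does not depend on $\omega$. Indeed, each copied cluster appears once with each sign, and $\varphi=1$ on all other clusters.

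Consider a test location with $t_1\le\beta$ and $\mathrm{dist}(t,X^+\cup X^-)>R$. This event has probability at least $\beta e^{-2D'}$. The test point then has new tags, and it depends on $(y,\omega)$ only through $y\omega$. So its label is uniform given everything the defense sees. The risk is at least $\beta e^{-2D'}/2$. ∎

We finish with two baselines. The *trimmed SVM* of Ding et al. deletes the $2z$ points whose removal maximizes the margin. *Memorization* outputs the label of a training point within distance $\delta$ if there is one, and flips a coin otherwise.

**Lemma 5.** *Let $D>0$ and $0\le\eta<1/2$.*

*(a) The trimmed SVM has risk at most $\eta$. In particular, without poisoning, ordinary SVM has risk $0$.*

*(b) Memorization has risk at most $e^{-D}/2+(2L^2)^\rho D\eta$.*

*Proof.* (a) With probability $1-o(1)$, each class has more than $2z$ clean points, so both classes survive any trimming. Deleting all the poison leaves margin at least $\gamma$. Hence the output $f$ satisfies $yf\ge\gamma$ on all but $2z$ clean points.

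The sets $B^\pm$ given by Lemma 4 therefore contain at most $2z$ sample points in total. By Chernoff's bound and a union bound, with probability $1-o(1)$ every set $B$ in the family for $F^y$ has $|X^y\cap B|\ge(\mathrm{vol}(B)-o(1))n$. So
$$\mathrm{err}\le\tfrac12\big(\mathrm{vol}(B^+)+\mathrm{vol}(B^-)\big)\le\eta+o(1).$$

(b) By (A2), a training point within $\delta$ of $F^y(t)$ with the opposite label must belong to $Q^{-y}$. By (A1), each such point affects a set of locations $t$ of diameter at most $2L\delta\le2L^2r$. These sets have total volume at most $(2L^2)^\rho D\eta$.

Elsewhere, the rule is correct if $X^y$ has a point within $r$ of $t$. This fails with probability $e^{-D}+o(1)$, and the rule then errs with probability at most $1/2$. ∎

**Combining the results.** Fix $b$ and define
$$\mathcal R(D)=\sup_L\ \lim_{\eta\downarrow0}\ \inf_{\text{efficient defenses}}\ \text{risk}.$$
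Theorem 1, Theorem 3 and Lemma 5 give the following.

**Theorem 5.** *Under the LPN assumption,*
$$\mathcal R(D)=\begin{cases}e^{-D}/2,&D<D_c,\\[2pt]0,&D>D_c.\end{cases}$$
*If the infimum ranges over all defenses, the value is $0$ for every $D>0$.*

**Remark 2.** Take $D$ small and $b$ close to $1$, and recall that $n=\Theta(\gamma^{-\rho/b})$. Theorem 1 then shows that with $\gamma^{-\rho+\epsilon}$ clean points, no efficient defense guarantees error below $1/2-\epsilon$. The proof of Lemma 5(a) needs only $\tilde O(\gamma^{-2\rho/(\rho+2)})$ points, and this exponent is below $2$ for every $\rho$. The exponential dependence on intrinsic dimension is therefore unavoidable for efficient defenses, and its cause is computational.

## 5 Discussion

In this model, DBSCAN is optimal in two senses. It works at every density above the point where efficient defense becomes possible, and it achieves vanishing error up to the largest possible poisoned fraction. Our lower bounds also apply to attackers who may place points anywhere. Our guarantee for DBSCAN, like that of Ding et al., relies on the distance restriction.

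Three questions remain open.

- The threshold is a worst case over the distortion $L$, and the $L$ in Theorem 1 depends on $D$ and $\epsilon$. Can a defense exploit nearly flat domains to work below $D_c$?
- What happens at $D=D_c$, where cluster sizes no longer decay exponentially?
- The attack in Theorem 1 is defined through a coupling. Can it be carried out in polynomial time from the clean data?
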